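\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hf}{\widehat{f}_n}

\title{Exact minimax rates for deep neural networks\\ under polynomial strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks estimate a composite regression function from independent data at a rate $\phi_n$ that avoids the curse of dimensionality. Ma and Safikhani obtained the rate $\phi_n\log^7n$ for exponentially $\alpha$-mixing inputs. We assume only that $\alpha(k)\lesssim k^{-a}$ for some $a>0$, and show that the minimax prediction error is of exact order $\phi_n+n^{-a/(a+1)}$. Least squares over a suitable class of sparse ReLU networks attains this rate, with no logarithmic factor and without knowledge of $a$. Temporal dependence therefore has no effect on the rate precisely when $a$ is at least an explicit threshold, which does not involve the input dimension. The proof rests on a new comparison between the marginal and empirical distributions of a strongly mixing sequence. The same comparison gives the rate $\phi_n$ for weakly dependent time series that are not mixing at all.
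\end{abstract}

\section{Introduction}

Neural networks are widely used to forecast time series, where the training inputs are dependent and the dependence may fade slowly. In this work, we determine how fast it has to fade for a network to predict as accurately as it would from independent data, and how much is lost otherwise.

The independent case is well understood. Deep networks avoid the curse of dimensionality when the regression function is a composition of functions of few variables \cite{BK,SH}. For such functions, \cite{SH} proves the bound $\phi_n\log^3n$ for sparse ReLU networks and a minimax lower bound of order $\phi_n$. For H\"older balls, the logarithmic factors were recently removed in \cite{Nag}.

For dependent inputs, Ma and Safikhani \cite[Theorem~1]{MS} assume exponential $\alpha$-mixing and obtain $\phi_nL\log^6n$ for networks of depth $L\gtrsim\log n$. Their simulations suggest that the extra logarithms come from the proof. Kengne and Wade \cite{KW1,KW2} reach $\phi_n\log^\nu n$ for every $\nu>5$ under exponential $\alpha$-mixing, using Lipschitz losses. Under the stronger condition of exponential $\beta$-mixing, the results of \cite{KFK} give $\phi_n\log^4n$. For weaker conditions, the available bounds for composite functions lose a power of $n$. This is so for stretched exponential $\alpha$-mixing \cite{KW1,KW2}, for polynomial $\beta$-mixing \cite[Remark~3.3]{KFK}, and for exponential $\tau$-mixing \cite{Hal}. On the other hand, Deb and Mukherjee \cite{DM} show that empirical processes indexed by rich classes can keep their independent-data rates under slow $\beta$-mixing.

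These works rely either on Bernstein inequalities such as that of \cite{MPR}, or on the coupling with independent blocks that $\beta$-mixing provides. Polynomial $\alpha$-mixing provides neither. We prove a substitute (Theorem~\ref{th:key}) and use it to obtain the rate $\phi_n+n^{-a/(a+1)}$ when $\alpha(k)\lesssim k^{-a}$ (Theorem~\ref{th:main}). This rate cannot be improved (Theorem~\ref{th:lower}). Under the mixing condition of \cite{MS} it equals $\phi_n$, so all seven logarithmic factors disappear. Our estimators range over a subclass of the sparse networks of \cite{MS}, and we show that some restriction is needed. Finally, we replace mixing by polynomial decay of the covariances of Lipschitz functions (Theorem~\ref{th:weak}).

Several ingredients are borrowed. Splitting the analysis into an in-sample bound and a one-sided comparison of norms follows \cite{Men,ZT}. Letting the lag vary with the scale goes back to \cite{DMR} and is also used in \cite{DM}. Estimation over a finite net is classical, see e.g.\ \cite{YB}. The entropy identity in Lemma~\ref{lem:thin} is the area theorem of coding theory \cite{AKB}, and our choice of a thinning rate resembles the pinning argument of \cite{Mon}. The covariance bound in that lemma is a version of an inequality in \cite{DP}. To our knowledge, Theorem~\ref{th:key} and its consequences for $\alpha$-mixing and weakly dependent inputs are new.

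\textit{Notation}. We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Constants may depend on the fixed parameters of the model and of the assumptions, including $d$, but not on $n\ge2$, on $f_0$ or otherwise on the law of the data. The sup-norm covering number of a class $\cH$ is $\cN(\delta,\cH)$. For a stationary sequence, $P$ is its marginal law and $P_n$ the empirical law of its first $n$ terms, and $Pg=\int g\,dP$. Also, $(x)_+=\max(x,0)$.

\section{Setup}

Section~\ref{sec:nn} recalls the networks, and Section~\ref{sec:model} describes the regression model and the classes over which we estimate.

\subsection{Background on sparse neural networks}\label{sec:nn}

A ReLU network with $L$ hidden layers is a function $f(x)=W_L\sigma_{\mathbf v_L}W_{L-1}\cdots W_1\sigma_{\mathbf v_1}W_0x$, where the $W_i$ are matrices and $\sigma_{\mathbf v}(y)=((y_l-v_l)_+)_l$. Let $\cF(L,p,s,F)$ be the set of networks $f:[0,1]^d\to[-F,F]$ with at most $L$ hidden layers, at most $p$ units in each, and at most $s$ nonzero parameters, all lying in $[-1,1]$. By \cite[Lemma~5]{SH}, for $0<\delta\le1$,
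\begin{equation}\label{eq:cover}
\log\cN(\delta,\cF(L,p,s,F))\lesssim(s+1)\{(L+1)\log(p+d+1)+\log(1/\delta)\}.
\end{equation}

\subsection{Model}\label{sec:model}

We observe
\[
Y_t=f_0(\X_t)+\epsilon_t,\qquad t=1,\dots,n,
\]
where $\{\X_t\}$ is strictly stationary with values in $[0,1]^d$. Its marginal law $P$ is arbitrary. As in \cite{SH,MS}, $f_0$ belongs to the class $\cG=\cG(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ of compositions $g_q\circ\dots\circ g_0$. Here $g_i:[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}}$ with $|a_i|,|b_i|\le K$, the first domain is $[0,1]^d$, and $d_{q+1}=1$. Each component $g_{ij}$ depends on at most $t_i$ variables and has $\beta_i$-H\"older norm at most $K$. With $m$ the largest integer strictly below $\beta$, this norm is
\[
\sum_{|\mathbf r|\le m}\|\partial^{\mathbf r}g\|_\infty+\sum_{|\mathbf r|=m}\sup_{x\ne y}\frac{|\partial^{\mathbf r}g(x)-\partial^{\mathbf r}g(y)|}{|x-y|_\infty^{\beta-m}}.
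\]
We take $F\ge K\ge1$ and put
\[
\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1),\qquad \kappa=\max_i\frac{t_i}{\beta_i^*},\qquad \phi_n=n^{-2/(2+\kappa)},\qquad \gamma=\prod_{i=0}^q(\beta_i\wedge1).
\]
This $\phi_n$ is the rate $\max_in^{-2\beta_i^*/(2\beta_i^*+t_i)}$ of \cite{SH,MS}. Let $J$ be the least integer with $4^{-J}\le\phi_n$, so that $2^{J\kappa}\asymp n\phi_n$.

We use the approximation result established in the proof of \cite[Theorem~1]{SH}. For a sufficiently large constant $C_0$, every $f_0\in\cG$ and every $j\ge0$, there is a network
\begin{equation}\label{eq:approx}
f\in\cF_j:=\cF\big(C_0(j+1),\,C_02^{j\kappa},\,C_0(j+1)2^{j\kappa},\,F\big)\quad\text{with}\quad\|f-f_0\|_\infty\le2^{-j}.
\end{equation}
The class $\cF_J$ has depth $\asymp\log n$, width $\asymp n\phi_n$ and sparsity $\asymp n\phi_n\log n$, which is the architecture of \cite{MS}.

A class $\cH=\cH_n$ of networks bounded by $F$ is called \emph{regular} if, for a constant $B$ not depending on $n$,
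\begin{itemize}
\item[(R1)] $\log\cN(B2^{-j},\cH)\le B(j+1)^32^{j\kappa}$ for $0\le j\le J$;
\item[(R2)] $|f(x)-f(y)|\le B(|x-y|_\infty^\gamma+2^{-J})$ for all $f\in\cH$ and all $x,y$;
\item[(R3)] every $f_0\in\cG$ is within sup-distance $B2^{-J}$ of a member of $\cH$.
\end{itemize}
We write
\[
V_n=\log\cN(1/n,\cH),\qquad e_n=\phi_n+V_n/n.
\]
Lemma~\ref{lem:classes} verifies that the following two subclasses of $\cF_J$ are regular.
\begin{itemize}
\item $\cH^{(1)}$ consists of the networks that can be compressed. These are all $f\in\cF_J$ that lie within $2^{1-j}$ of a member of $\cF_j$ for every $j\le J$, and satisfy $|f(x)-f(y)|\le K^{q+1}|x-y|_\infty^\gamma+2^{1-J}$. For this class, $e_n\lesssim\phi_n\log^3n$.
\item $\cH^{(2)}$ is obtained from a smallest $2^{-J}$-net of $\cG$ with centers in $\cG$, by replacing each center with its approximation \eqref{eq:approx} in $\cF_J$. For this class, $e_n\asymp\phi_n$.
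\end{itemize}
Neither class depends on the law of $\{\X_t\}$.

\section{Main result}\label{sec:main}

For an estimator $\hf$ with values in $\cH$, the prediction error and the optimization error are
\[
R(\hf,f_0)=\E\,P(\hf-f_0)^2,\qquad \Delta_n=\E\Big[\ell_n(\hf)-\inf_{f\in\cH}\ell_n(f)\Big],
\]
where $\ell_n(f)=n^{-1}\sum_{t}(Y_t-f(\X_t))^2$. For random elements $U,V$, let $\alpha(U;V)$ be the supremum of $|\PP(G\cap G')-\PP(G)\PP(G')|$ over $G\in\sigma(U)$ and $G'\in\sigma(V)$. The strong mixing coefficients and their finite-sample versions are
\[
\alpha(k)=\alpha\big((\X_t)_{t\le0};(\X_t)_{t\ge k}\big),\qquad
\alpha_n(k)=\max_{1\le t\le n-k}\alpha(\X_1,\dots,\X_t;\X_{t+k},\dots,\X_n)\le\alpha(k),
\]
with $\alpha_n(n)=0$.

\begin{assumption}\label{as:noise}
There is a filtration $(\cI_t)$ such that $\X_t$ is $\cI_{t-1}$-measurable, $\epsilon_t$ is $\cI_t$-measurable, $\E[\epsilon_t\mid\cI_{t-1}]=0$, and $\E[|\epsilon_t|^m\mid\cI_{t-1}]\le\sigma^2m!\,c^{m-2}$ for all $m\ge2$.
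\end{assumption}

\begin{assumption}\label{as:mix}
There are $a,C_\alpha>0$ such that $\alpha(k)\le C_\alpha k^{-a}$ for all $k\ge1$.
\end{assumption}

Assumption~\ref{as:noise} is the martingale form of Assumptions 1 and 3 of \cite{MS}. It allows the errors to feed back into later inputs. Assumption~\ref{as:mix} replaces exponential decay, and does not even require the coefficients to be summable. For a general sequence of coefficients, we put $\psi_n(\alpha)=\min_{1\le k\le n}\{k/n+\alpha(k)\}$.

\begin{theorem}\label{th:main}
Let $f_0\in\cG$, let Assumption~\ref{as:noise} hold, and let $\hf$ be any estimator with values in a regular class $\cH$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:mix},
\[
R(\hf,f_0)\lesssim\Delta_n+e_n+n^{-a/(a+1)}.
\]
In particular, the least squares estimator over $\cH^{(2)}$ satisfies
\begin{equation}\label{eq:rate}
R(\hf,f_0)\lesssim\phi_n+n^{-a/(a+1)}.
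\end{equation}
\item[(ii)] If $\kappa<2$, then $R(\hf,f_0)\lesssim\Delta_n+e_n+\psi_n(\alpha)$ for every stationary input process.
\item[(iii)] If $\alpha(k)\le e^{-\tilde ck}$ for some $\tilde c>0$, then $R(\hf,f_0)+e_n\asymp\Delta_n+e_n$.
\end{itemize}
\end{theorem}

Part (iii) is the two-sided conclusion of \cite[Theorem~1]{MS} for regular classes, with $e_n$ in place of $\phi_nL\log^6n$. The next result shows that the rates in (i) and (ii) are sharp. Its conditions on $K$ and $t_i$ are those of the lower bound in \cite{SH}.

\begin{theorem}\label{th:lower}
Let $K$ be sufficiently large and $t_i\le\min(d_0,\dots,d_{i-1})$ for $1\le i\le q$. Let the errors be i.i.d.\ standard normal and independent of the inputs. For every nonincreasing $\bar\alpha:\{1,2,\dots\}\to[0,1]$,
\[
\inf_{\hf}\ \sup_{\{\X_t\}:\,\alpha\le\bar\alpha}\ \sup_{f_0\in\cG}R(\hf,f_0)\gtrsim\phi_n+\psi_n(\bar\alpha),
\]
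where the infimum is over all estimators.
\end{theorem}

For $\bar\alpha(k)=1\wedge C_\alpha k^{-a}$ we have $\psi_n(\bar\alpha)\asymp n^{-a/(a+1)}$. Hence \eqref{eq:rate} is the minimax rate under Assumption~\ref{as:mix}, for every $a>0$. It equals the independent-data rate if and only if
\[
a\ge2/\kappa=2\min_i\beta_i^*/t_i.
\]
For compositions of bivariate Lipschitz functions, for instance, the condition is $a\ge1$ in every input dimension. When $\kappa<2$, the two theorems identify the minimax rate for every sequence $\bar\alpha$.

The upper bounds are derived from the following inequality, which does not involve networks.

\begin{theorem}\label{th:key}
For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $\xi_1,\dots,\xi_n$ be a stationary sequence in a set with at most $M$ elements, $M\ge2$, and let $\alpha_n(k)$ be its mixing coefficients. Let $\cA$ be a family of at most $e^D$ subsets, $D\ge1$. Then, for $1\le k\le n$,
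\[
\E\max_{A\in\cA}\big(P(A)-C_\eta P_n(A)\big)_+\le C_\eta\Big\{M^\eta\,\frac{kD}{n}+\alpha_n(k)\Big\}.
\]
\end{theorem}

Under $\beta$-mixing, coupling gives the bound $kD/n+\beta(k)$. Theorem~\ref{th:key} says that the price of passing to $\alpha$-mixing is an arbitrarily small power of $M$. We apply it to grids on $[0,1]^d$, where the exponent of $M$ is proportional to $d$. Taking $\eta$ small is what keeps $d$ out of the rate.

\begin{remark}\label{rem:need}
Theorem~\ref{th:main}(i) is false for the whole class $\cF_J$. For every $a>0$, Section~\ref{app:lower} gives an example with $\Delta_n+e_n\lesssim\phi_n\log^3n$ and $R(\hf,f_0)\gtrsim\phi_n^{a/(a+1)}$.
\end{remark}

\begin{remark}\label{rem:proj}
Any estimator $\hf$ in $\cF_J$ can nevertheless be repaired. Let $\tilde f_n$ minimize $P_n(f-\hf)^2$ over $f\in\cH^{(2)}$. Under Assumptions \ref{as:noise} and \ref{as:mix}, $R(\tilde f_n,f_0)\lesssim\Delta_n+\phi_n\log^3n+n^{-a/(a+1)}$, where $\Delta_n$ is the optimization error of $\hf$ in $\cF_J$. See Section~\ref{app:main}.
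\end{remark}

\subsection{Time series examples}

Assumption~\ref{as:mix} covers processes to which no result on $\beta$-mixing applies. Let $\{G_t\}$ be a stationary Gaussian sequence with spectral density $3+\sum_{j\ge1}2^{-j/2}\cos(2^j\omega)$, and let $\X_t=(\Phi(G_{t-1}),\dots,\Phi(G_{t-d}))$, with $\Phi$ the normal distribution function. The spectral density is bounded away from zero and lies within $O(k^{-1/2})$ of a trigonometric polynomial of degree less than $k$, so $\alpha(k)\lesssim k^{-1/2}$. However, $\sum_kk\,\mathrm{Cov}(G_0,G_k)^2=\infty$, so the process is not $\beta$-mixing \cite[Chapters IV and V]{IR}.

Some simple models are not even $\alpha$-mixing. An example is $Y_t=Y_{t-1}/2+1/4+\epsilon_t$ with independent symmetric errors $\epsilon_t=\pm1/4$ \cite{And}. To include them, we measure dependence only through Lipschitz functions, as in \cite{DL}.

\begin{assumption}\label{as:weak}
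There are $a,C_w>0$ such that, for all $u,v,k\ge1$ and all $[0,1]$-valued functions $g,g'$ that are Lipschitz for the $\ell_1$ norm,
\[
\big|\mathrm{Cov}\big(g(\X_1,\dots,\X_u),\,g'(\X_{u+k},\dots,\X_{u+k+v-1})\big)\big|\le C_wk^{-a}(1+u\,\mathrm{Lip}\,g)(1+v\,\mathrm{Lip}\,g').
\]
\end{assumption}

This is implied by polynomial decay of any of the $\theta$-, $\eta$-, $\kappa$- or $\lambda$-weak dependence coefficients of \cite{Ded}. It holds for rescaled vectors of lags of a linear process $\sum_{i\ge0}c_i\zeta_{t-i}$ with bounded i.i.d.\ innovations and $\sum_{i\ge k}|c_i|\lesssim k^{-a}$. It holds for every $a$ for an autoregression $Y_t=f_0(Y_{t-1},\dots,Y_{t-d})+\epsilon_t$ on $[0,1]$ with i.i.d.\ errors, if $f_0$ is a contraction for $|\cdot|_\infty$. Both claims follow by replacing the past innovations with independent copies in the argument of $g'$. The innovations need not have a density.

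\begin{theorem}\label{th:weak}
Let $f_0\in\cG$, and let Assumptions \ref{as:noise} and \ref{as:weak} hold with $a>(2\kappa+6+2/\gamma)/(\kappa\wedge2)$. Then every estimator with values in a regular class satisfies $R(\hf,f_0)\lesssim\Delta_n+e_n$. In particular, least squares over $\cH^{(2)}$ attains the rate $\phi_n$.
\end{theorem}

\section{Conclusion}

For composite regression functions and polynomially $\alpha$-mixing inputs, the minimax prediction error is of order $\phi_n+n^{-a/(a+1)}$, and one sparse network estimator attains it for all $a$. The same estimator attains $\phi_n$ under sufficiently fast polynomial weak dependence. Some limitations remain. As in \cite{MS}, the network class depends on the smoothness of $f_0$, and computation is not addressed. The bound without logarithms uses the finite class $\cH^{(2)}$, while the larger class $\cH^{(1)}$ keeps the factor $\log^3n$ known from independent data. The lower bound on $R$ in terms of $\Delta_n$ is proved only under exponential mixing, and we do not claim that the threshold in Theorem~\ref{th:weak} is sharp.

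\begin{thebibliography}{99}\small
\bibitem{BK} B. Bauer and M. Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Ann. Statist.}, 47:2261--2285, 2019.
\bibitem{SH} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48:1875--1897, 2020. Correction, with D. Vu: \emph{Ann. Statist.}, 52, 2024.
\bibitem{Nag} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
\bibitem{MS} M. Ma and A. Safikhani. Theoretical analysis of deep neural networks for temporally dependent observations. arXiv:2210.11530.
\bibitem{KW1} W. Kengne and M. Wade. Deep learning from strongly mixing observations: Sparse-penalized regularization and minimax optimality. arXiv:2406.08321.
\bibitem{KW2} W. Kengne and M. Wade. A general framework for deep learning. arXiv:2512.23425.
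\bibitem{KFK} D. Kurisu, R. Fukami and Y. Koike. Adaptive deep learning for nonlinear time series models. arXiv:2207.02546.
\bibitem{Hal} L. Halgryn, S. Langer, J. M. Meylahn and E. M. Hahn. Beyond the independence assumption: Finite-sample guarantees for deep Q-learning under $\tau$-mixing. arXiv:2605.06373.
\bibitem{DM} N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: An empirical process approach. arXiv:2401.08978.
\bibitem{MPR} F. Merlev\`ede, M. Peligrad and E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, 273--292, 2009.
\bibitem{Men} S. Mendelson. Learning without concentration. \emph{J. ACM}, 62, 2015.
\bibitem{ZT} I. Ziemann and S. Tu. Learning with little mixing. In \emph{NeurIPS}, 2022.
\bibitem{DMR} P. Doukhan, P. Massart and E. Rio. Invariance principles for absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 31:393--427, 1995.
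\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27:1564--1599, 1999.
\bibitem{AKB} A. Ashikhmin, G. Kramer and S. ten Brink. Extrinsic information transfer functions: Model and erasure channel properties. \emph{IEEE Trans. Inform. Theory}, 50:2657--2673, 2004.
\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19:385--403, 2008.
\bibitem{DP} H. Dehling and W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.}, 10:689--701, 1982.
\bibitem{IR} I. A. Ibragimov and Y. A. Rozanov. \emph{Gaussian Random Processes}. Springer, 1978.
\bibitem{And} D. W. K. Andrews. Non-strong mixing autoregressive processes. \emph{J. Appl. Probab.}, 21:930--934, 1984.
\bibitem{DL} P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. \emph{Stochastic Process. Appl.}, 84:313--342, 1999.
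\bibitem{Ded} J. Dedecker, P. Doukhan, G. Lang, J. R. Le\'on, S. Louhichi and C. Prieur. \emph{Weak Dependence: With Examples and Applications}. Springer, 2007.
\bibitem{Pis} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 49:237--323, 2012.
\bibitem{Ste} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton, 1970.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. (2)}, 17:277--364, 1961.
\end{thebibliography}

\appendix
\section*{Appendix}

Section~\ref{app:lem} collects the lemmas. Theorem~\ref{th:key} is proved next, because Theorems \ref{th:main} and \ref{th:weak} depend on it.

\section{Proofs in Section~\ref{sec:main}}

\subsection{Useful lemmas and their proofs}\label{app:lem}

For a number $\alpha\ge0$, call $Z_1,\dots,Z_N$ \emph{$\alpha$-decoupled} if $\alpha(Z_1,\dots,Z_i;Z_{i+1},\dots,Z_N)\le\alpha$ for all $i<N$. Functions of successive disjoint blocks of such a sequence are again $\alpha$-decoupled.

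\begin{lemma}\label{lem:mart}
Let $U_1,\dots,U_r\in[0,1]$ be adapted to a filtration, and let $p_i$ be the conditional mean of $U_i$ given the past. Each of the sums $\sum_i(p_i/2-U_i)$ and $\sum_i(U_i-2p_i)$ exceeds $x\ge0$ with probability at most $e^{-x}$. Consequently, the positive part of the maximum of at most $e^D$ such sums has mean at most $D+1$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. The exponentials of the partial sums are therefore supermartingales, and Markov's inequality applies. The last claim follows by integrating $1\wedge e^{D-x}$ over $x\ge0$.
\end{proof}

\begin{lemma}\label{lem:scalar}
If $U_1,\dots,U_r\in[0,1]$ are $\alpha$-decoupled with common mean $\mu>0$, then
\[
\PP\Big(\sum_iU_i<r\mu/8\Big)\le e^{-r\mu/8}+2\alpha/\mu.
\]
\end{lemma}

\begin{proof}
Let $p_i=\E[U_i\mid U_1,\dots,U_{i-1}]$. Then
\[
\E(\mu-p_i)_+=-\int_0^1\mathrm{Cov}\big(\one\{p_i<\mu\},\one\{U_i>u\}\big)\,du\le\alpha.
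\]
Markov's inequality gives $\PP(\sum p_i<r\mu/2)\le2\alpha/\mu$. If $\sum p_i\ge r\mu/2$ and $\sum U_i<r\mu/8$, then $\sum(p_i/2-U_i)>r\mu/8$. Now use Lemma~\ref{lem:mart}.
\end{proof}

The next lemma is the central step. It produces a random measure that overlaps the marginal law by a constant amount, and that the sample dominates on any small family of sets.

\begin{lemma}\label{lem:thin}
Let $Z_1,\dots,Z_N$ be $\alpha$-decoupled, with common law $Q$ on a set of at most $M$ elements, $M\ge2$. Let $Q_N$ be their empirical law and let $\eta>0$. There is a random probability measure $\nu$, which is a function of $(Z_1,\dots,Z_N)$, such that $\E\nu=Q$,
\begin{equation}\label{eq:overlap}
\sum_z\sqrt{Q(z)}\;\E\sqrt{\nu(z)}\ge e^{-1/\eta}-8\alpha,
\end{equation}
and, for every family $\cA$ of at most $e^D$ sets with $D\ge1$,
\begin{equation}\label{eq:dom}
\E\max_{A\in\cA}\big(\nu(A)-2Q_N(A)\big)_+\le4M^\eta D/N.
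\end{equation}
\end{lemma}

\begin{proof}
(I) \emph{Choice of a thinning rate.} Let $T\subset\{1,\dots,N\}$ contain each index independently with probability $\lambda$, independently of $Z=(Z_i)$. Put
\[
T_i^-=T\cap[1,i),\qquad T_i^+=T\cap(i,N],\qquad T_i^0=T\setminus\{i\}.
\]
Let $H$ denote Shannon entropy, computed for fixed $T$, and let $S(\lambda)=\E_TH(Z_T)$. The event $\{i\in T\}$ is independent of $T_i^\pm$. The chain rule, applied forwards and backwards, therefore gives
\[
h(\lambda):=\frac{S(\lambda)}{\lambda N}=\frac1N\sum_i\E_TH(Z_i\mid Z_{T_i^-})=\frac1N\sum_i\E_TH(Z_i\mid Z_{T_i^+})\in[0,\log M].
\]
As a function of $N$ separate inclusion probabilities, $\E_TH(Z_T)$ is multilinear. Summing its partial derivatives gives
\[
h_0(\lambda):=\frac{S'(\lambda)}N=\frac1N\sum_i\E_TH(Z_i\mid Z_{T_i^0}).
\]
Thus $h-h_0=-\lambda h'(\lambda)$. By the mean value theorem in the variable $\log\lambda$, there is $\lambda\in[M^{-\eta},1]$ with
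\begin{equation}\label{eq:gap}
h(\lambda)-h_0(\lambda)=\frac{h(M^{-\eta})-h(1)}{\eta\log M}\le\frac1\eta.
\end{equation}
Fix this $\lambda$. For fixed $T$, let $\pi_i^-,\pi_i^+,\pi_i^0$ be the conditional laws of $Z_i$ given $Z_{T_i^-},Z_{T_i^+},Z_{T_i^0}$, respectively. Define
\[
\nu=\frac1N\sum_i\E_T\,\pi_i^-.
\]
This is a function of $Z$, and $\E\nu=Q$.

(II) \emph{The predictions from the past and from the future overlap.} Both $\pi_i^-$ and $\pi_i^+$ are functions of $Z_{T_i^0}$. Conditioning on $Z_{T_i^0}$ shows that, for fixed $T$,
\[
\E_Z\sum_z\sqrt{\pi_i^-(z)\pi_i^+(z)}\ \ge\ \E_Z\frac{\sqrt{\pi_i^-(Z_i)\pi_i^+(Z_i)}}{\pi_i^0(Z_i)}.
\]
The logarithm of the last ratio, averaged over $i$, $T$ and $Z$, equals $h_0-h$. By Jensen's inequality and \eqref{eq:gap},
\begin{equation}\label{eq:aff}
\frac1N\sum_i\E\sum_z\sqrt{\pi_i^-(z)\pi_i^+(z)}\ge e^{-1/\eta}.
\end{equation}

(III) \emph{Proof of \eqref{eq:overlap}.} Grothendieck's inequality \cite{Pis} states that, for a finite real matrix $(m_{yy'})$ and unit vectors $u_y,v_{y'}$ in a real Hilbert space,
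\[
\sum_{y,y'}m_{yy'}\langle u_y,v_{y'}\rangle\le2\max_{s_y,s'_{y'}\in\{-1,1\}}\sum_{y,y'}m_{yy'}s_ys'_{y'}.
\]
Fix $i$ and $T$. Take for $m$ the joint law of $(Z_{T_i^-},Z_{T_i^+})$ minus the product of its marginals. The maximum is then at most $4\alpha$. The vectors $\sqrt{\pi_i^\pm}$ have unit length, and $\E_Z\sqrt{\pi_i^+(z)}\le\sqrt{Q(z)}$. Hence
\[
\E_Z\sum_z\sqrt{\pi_i^-(z)\pi_i^+(z)}\le\sum_z\sqrt{Q(z)}\;\E_Z\sqrt{\pi_i^-(z)}+8\alpha.
\]
Average over $i$ and $T$, and use \eqref{eq:aff} and the concavity of the square root.

(IV) \emph{Proof of \eqref{eq:dom}.} Consider the filtration that reveals at step $i$ whether $i\in T$ and, if so, the value of $Z_i$. The conditional mean of $\one\{i\in T,Z_i\in A\}$ given the past is $\lambda\pi_i^-(A)$. By Lemma~\ref{lem:mart},
\[
\E\max_{A\in\cA}\Big(\sum_i\big[\lambda\pi_i^-(A)/2-\one\{i\in T,Z_i\in A\}\big]\Big)_+\le2D.
\]
The conditional mean of the sum given $Z$ is $\lambda N\{\nu(A)/2-Q_N(A)\}$. Jensen's inequality and $\lambda\ge M^{-\eta}$ finish the proof.
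\end{proof}

The in-sample error requires no condition on the dependence of the inputs.

\begin{lemma}\label{lem:in}
Let Assumption~\ref{as:noise} hold, and let $\cH$ be any class of networks bounded by $F$. Every estimator with values in $\cH$ satisfies
\begin{align*}
\E P_n(\hf-f_0)^2&\le2\Delta_n+3\inf_{f\in\cH}\|f-f_0\|_\infty^2+C(V_n+1)/n,\\
\Delta_n&\le\tfrac32\,\E P_n(\hf-f_0)^2+C(V_n+1)/n.
\end{align*}
\end{lemma}

\begin{proof}
Expanding the exponential gives $\E[e^{u\epsilon_t}\mid\cI_{t-1}]\le e^{2\sigma^2u^2}$ for $|u|\le1/(2c)$. Put $\lambda=\min\{(16\sigma^2)^{-1},(8cF)^{-1}\}$. For a fixed $g$ with $|g|\le2F$, successive conditioning yields
\[
\E\exp\Big(\lambda\sum_t\big[\pm2\epsilon_tg(\X_t)-g(\X_t)^2/2\big]\Big)\le1.
\]
Let
\[
\Xi=\sup_{g\in\cH-f_0}\Big(\Big|\frac2n\sum_t\epsilon_tg(\X_t)\Big|-\frac12P_ng^2\Big)_+.
\]
Replace $\cH$ by a $1/n$-net of size $e^{V_n}$ whose elements are bounded by $F$. This costs at most $2n^{-2}\sum_t|\epsilon_t|+2F/n$. A union bound over the net and the two signs then gives $\E\Xi\lesssim(V_n+1)/n$. For all $f\in\cH$,
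\[
\tfrac12P_n(f-f_0)^2-\Xi\le\ell_n(f)-\ell_n(f_0)\le\tfrac32P_n(f-f_0)^2+\Xi,
\]
and both claims follow.
\end{proof}

\begin{lemma}\label{lem:classes}
Every $f_0\in\cG$ satisfies $|f_0(x)-f_0(y)|\le K^{q+1}|x-y|_\infty^\gamma$, and $\log\cN(\delta,\cG)\lesssim\delta^{-\kappa}$ for $0<\delta\le1$. The classes $\cH^{(1)}$ and $\cH^{(2)}$ are regular, with $V_n\lesssim n\phi_n\log^3n$ and $V_n\lesssim n\phi_n$, respectively.
\end{lemma}

\begin{proof}
The first claim follows by composing the bounds $|g_i(x)-g_i(y)|_\infty\le K|x-y|_\infty^{\beta_i\wedge1}$.

By Whitney's theorem \cite[Chapter VI]{Ste}, each $g_{ij}$ extends to $\mathbb R^{t_i}$ with H\"older norm $\lesssim K$, uniformly in its domain. Put $\delta_i=\delta^{\beta_i/\beta_i^*}$. By \cite{KT}, the restrictions of these extensions to $[-K,K]^{t_i}$ have a $\delta_i$-net of log-cardinality $\lesssim\delta_i^{-t_i/\beta_i}\le\delta^{-\kappa}$. There are boundedly many choices for the active variables. Replace each $g_{ij}$ by a nearest element of the net, truncated to $[-K,K]$. The error $r_i$ after layer $i$ satisfies $r_0\le\delta_0$ and $r_i\le\delta_i+Cr_{i-1}^{\beta_i\wedge1}$. Since $\delta_{i-1}^{\beta_i\wedge1}=\delta_i$, we get $r_q\lesssim\delta$. This proves the entropy bound.

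The approximation \eqref{eq:approx} in $\cF_J$ of any $f_0\in\cG$ belongs to $\cH^{(1)}$, by the first claim and the triangle inequality. Hence $\cH^{(2)}\subset\cH^{(1)}$, and both classes satisfy (R2) and (R3). By \eqref{eq:cover},
\[
\log\cN(3\cdot2^{-j},\cH^{(1)})\le\log\cN(2^{-j},\cF_j)\lesssim(j+1)^32^{j\kappa},
\]
which is (R1). Finally, $\log\cN(1/n,\cF_J)\lesssim n\phi_n\log^3n$ and $\log|\cH^{(2)}|\lesssim2^{J\kappa}\asymp n\phi_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:key}}

In this proof, constants depend only on $\eta$. It suffices to obtain the bound with $M^{2\eta}$ in place of $M^\eta$. We discard the points of probability zero.

(I) \emph{Reduction to $k=1$.} The sample contains $k$ disjoint subsequences of lag $k$ and length $\lfloor n/k\rfloor\ge n/(2k)$. Each is stationary and $\alpha_n(k)$-decoupled, and $P_n$ is at least half the average of their empirical laws. By convexity, it is enough to treat one subsequence. We therefore assume that $\xi_1,\dots,\xi_n$ is stationary and $\alpha$-decoupled, and prove a bound of order $M^{2\eta}D/n+\alpha$.

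Put
\[
\tau=e^{-1/\eta},\quad\Lambda=8\log(8/\tau),\quad\theta=\frac{\tau}{8\Lambda},\quad r=\lceil16\theta^{-2}\log M\rceil,\quad u_*=\frac{32\alpha}\tau+\frac{2\Lambda r}n.
\]
For a set $W$ of points, let
\[
\Gamma(W)=\E\max_{A\in\cA}\big(P(A\cap W)-64\theta^{-2}P_n(A\cap W)\big)_+.
\]
Then $\Gamma(W)\le P(W)$, and $\Gamma$ is subadditive over disjoint sets. Note that $\Lambda\ge1$ and $\theta\le1/8$.

(II) \emph{Heavy points.} Call $x$ heavy if $u:=P(x)\ge8\alpha+1088(\log M)/n$. For such a point, let $b=\lceil16/u\rceil\le17/u\le n$. By Lemma~\ref{lem:scalar}, a block of $b$ observations misses $x$ with probability at most $e^{-2}+1/4<1/2$. The sample contains $\lfloor n/b\rfloor\ge nu/34$ disjoint blocks. Applying Lemma~\ref{lem:scalar} to the indicators that these blocks visit $x$, we find
\[
\PP\big(P_n(x)<u/544\big)\le e^{-nu/544}+4\alpha.
\]
Since $64\theta^{-2}\ge544$ and $e^{-nu/1088}\le1/M$, this gives
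\[
\Gamma(\{x\})\le\frac{ue^{-nu/1088}}M+4u\alpha\le\frac{1088}{Mn}+4u\alpha.
\]
The heavy points thus contribute at most $1088/n+4\alpha$ in total. The set $W_0$ of the other points satisfies $P(W_0)\le Mu_*$.

(III) \emph{Removing a fixed fraction of the mass.} We claim that every $W$ with $u:=P(W)\ge u_*$ has a nonrandom subset $W'$ such that $P(W')\ge\theta u$ and
\begin{equation}\label{eq:round}
\Gamma(W')\le P(W')\Big(\frac1M+\frac{4\alpha}{\theta^2}\Big)+\frac{128(M+1)^\eta Dr}{\theta^2n}.
\end{equation}
Let $b=\lceil\Lambda/u\rceil$. Then $\Lambda\le bu\le2\Lambda$ and $rb\le n$, so $N:=\lfloor n/(rb)\rfloor\ge n/(2rb)$. Form $rN$ successive blocks of length $b$. Let $Z_i$ be the first point of $W$ visited in block $i$, or a new symbol $*$ if the block misses $W$. The sequence $(Z_i)$ is stationary and $\alpha$-decoupled. Its marginal law $Q$ satisfies
\[
Q(x)\le w(x):=bP(x)\quad(x\in W),\qquad Q(*)\le e^{-\Lambda/8}+2\alpha/u\le\tau/4,
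\]
by a union bound and by Lemma~\ref{lem:scalar}. We also have $8\alpha\le\tau/4$, since $u_*\le u\le1$.

Apply Lemma~\ref{lem:thin} to $Z_1,\dots,Z_N$, with $M+1$ in place of $M$. For $x\in W$ put $\rho(x)=\nu(x)/w(x)$, so that $\E\rho(x)\le1$. The symbol $*$ contributes at most $Q(*)$ to the left side of \eqref{eq:overlap}. Therefore
\[
\sum_{x\in W}w(x)\,\E\sqrt{\rho(x)}\ge\tau/2.
\]
Let $W'=\{x\in W:\E\sqrt{\rho(x)}\ge\theta\}$. The points outside $W'$ contribute at most $2\Lambda\theta=\tau/4$ to this sum. As $\E\sqrt{\rho(x)}\le1$, it follows that $bP(W')\ge\tau/4$, and so $P(W')\ge\theta u$. For $x\in W'$, the Cauchy--Schwarz inequality gives
\[
\theta^2\le\E[\rho(x)\wedge1]\;\E[\rho(x)\vee1]\le2\,\E[\rho(x)\wedge1].
\]

Now apply the function that defines $\nu$ to each of the $r$ successive groups of $N$ variables $Z_i$. This gives identically distributed, $\alpha$-decoupled measures $\nu_1,\dots,\nu_r$. Let $\bar\nu$ be their average, and let $W''$ be the random set of $x\in W'$ with $\bar\nu(x)<\theta^2w(x)/16$. For $x\in W'$, Lemma~\ref{lem:scalar} applied to the variables $1\wedge(\nu_l(x)/w(x))$ shows that
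\[
\PP(x\in W'')\le e^{-r\theta^2/16}+4\alpha/\theta^2\le1/M+4\alpha/\theta^2.
\]
For every $A'\subset W'$ we have
\[
P(A')\le P(W'')+\frac{16}{\theta^2b}\,\bar\nu(A'),\qquad\frac1{rN}\sum_{i=1}^{rN}\one\{Z_i\in A'\}\le\frac{nP_n(A')}{rN}\le2bP_n(A').
\]
Averaging \eqref{eq:dom} over the $r$ groups and using the second inequality, we get
\[
\E\max_{A\in\cA}\big(\bar\nu(A\cap W')-4bP_n(A\cap W')\big)_+\le\frac{4(M+1)^\eta D}N\le\frac{8(M+1)^\eta Drb}n.
\]
The last three displays prove \eqref{eq:round}.

(IV) \emph{Iteration.} Starting from $W_0$, remove sets $W'$ as in (III) until the remaining mass is below $u_*$. Since $P(W_0)\le Mu_*$, this takes at most $1+\theta^{-1}\log M$ rounds. The removed sets are disjoint, so the first terms in \eqref{eq:round} sum to at most $u_*+4\alpha/\theta^2$. The remainder contributes at most $u_*$. Hence
\[
\Gamma(W_0)\lesssim u_*+\alpha+M^\eta D(\log M)^2/n\lesssim\alpha+M^{2\eta}D/n.
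\]
Adding the heavy points completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

We first compare the population and empirical norms. Let $\cH$ be regular and $\kappa'>\kappa$. We claim that, for every stationary sequence in $[0,1]^d$ and all integers $1\le k_j\le n$,
\begin{equation}\label{eq:iso}
\E\sup_{g\in\cH-f_0}\big(Pg^2-CP_ng^2\big)_+\lesssim\phi_n+\sum_{j=0}^J4^{-j}\min\Big\{1,\ \frac{2^{j\kappa'}k_j}n+\alpha_n(k_j)\Big\}.
\end{equation}
We may assume that $B\ge F\vee K^{q+1}$. Put $\delta_j=B2^{-j}$ for $0\le j\le J$. Partition $[0,1]^d$ into at most $M_j=2^{d(1+j/\gamma)}$ cubes of side at most $2^{-j/\gamma}$, and fix a point in each. By (R1), $\cH$ has a $\delta_j$-net of log-cardinality at most $D_j=B(j+1)^32^{j\kappa}$.

For $g=f-f_0$ with $f\in\cH$, let $f_j$ be an element of this net nearest to $f$. Let $A_j(g)$ be the union of the cubes whose fixed point $z$ satisfies $|f_j(z)-f_0(z)|>5\delta_j$. As $f$ varies, these sets form a nonrandom family $\cA_j$ of size at most $e^{D_j}$. By (R2) and Lemma~\ref{lem:classes}, $g$ varies by at most $3\delta_j$ on each cube. Therefore
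\[
\{|g|>9\delta_j\}\subset A_j(g)\subset\{|g|>\delta_j\}.
\]
We have $|g|\le2F\le9\delta_0$. If $|g(x)|>9\delta_J$, the least $j$ with $|g(x)|>9\delta_j$ thus satisfies $|g(x)|\le18\delta_j$. It follows that, pointwise,
\begin{equation}\label{eq:layers}
\frac34\sum_{j=0}^J\delta_j^2\one_{A_j(g)}\le g^2\le81\delta_J^2+324\sum_{j=0}^J\delta_j^2\one_{A_j(g)}.
\end{equation}
Choose $\eta>0$ with $\eta d/\gamma<\kappa'-\kappa$, so that $M_j^\eta D_j\lesssim2^{j\kappa'}$. Integrate the right inequality in \eqref{eq:layers} against $P$ and the left one against $P_n$. This gives
\[
Pg^2\le81\delta_J^2+432\,C_\eta P_ng^2+324\sum_{j=0}^J\delta_j^2\max_{A\in\cA_j}\big(P(A)-C_\eta P_n(A)\big)_+.
\]
Each maximum is at most one. Theorem~\ref{th:key}, applied at level $j$ to the sequence of cubes containing the observations, now yields \eqref{eq:iso}.

By Lemma~\ref{lem:in} and (R3), $\E P_n(\hf-f_0)^2\lesssim\Delta_n+e_n$. For (i) and (ii), it remains to bound the sum in \eqref{eq:iso}.

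\emph{Part (i).} Take $\kappa'=\kappa+1$, $m_j=n2^{-j\kappa'}$ and $\omega=\min\{a/(a+1),2/(2+\kappa)\}$. If $m_j\ge1$, choose $k_j=\lceil m_j^{1/(a+1)}\rceil$. The minimum in \eqref{eq:iso} is then $\lesssim m_j^{-a/(a+1)}\le m_j^{-\omega}$. If $m_j<1$, it is at most $1\le m_j^{-\omega}$. Since $(\kappa+1)\omega<2$, the sum is
\[
\lesssim n^{-\omega}\sum_{j\ge0}2^{j((\kappa+1)\omega-2)}\lesssim n^{-\omega}=\phi_n\vee n^{-a/(a+1)}.
\]
This proves (i). It also proves Remark~\ref{rem:proj}: the triangle inequality and (R3) give $P_n(\tilde f_n-f_0)^2\lesssim P_n(\hf-f_0)^2+\phi_n$, and Lemma~\ref{lem:in} applies to $\cF_J$.

\emph{Part (ii).} Take $\kappa'\in(\kappa,2)$, and let every $k_j$ equal the minimizer in $\psi_n(\alpha)$. The sum is then $\lesssim\psi_n(\alpha)$.

\emph{Part (iii).} Part (i) with $a=2/\kappa$ gives $R(\hf,f_0)\lesssim\Delta_n+e_n$. For the converse, fix $j$ and split the sample into its residue classes modulo $k$. Within a class, let $\pi_t$ be the conditional law of the cube containing $\X_t$, given the earlier inputs of that class. As in Lemma~\ref{lem:scalar}, $\E(\pi_t(I)-P(I))_+\le\alpha(k)$ for each cube $I$. Moreover, $\pi_t(A)\le P(A)+\sum_I(\pi_t(I)-P(I))_+$ for all $A\in\cA_j$. Applying Lemma~\ref{lem:mart} to each class, we obtain
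\[
\E\max_{A\in\cA_j}\big(P_n(A)-2P(A)\big)_+\le k(D_j+1)/n+2M_j\alpha(k).
\]
Choose $k\asymp\log n$ with $M_J\alpha(k)\le1/n$. Use \eqref{eq:layers} with the roles of $P$ and $P_n$ exchanged to get
\[
\E P_n(\hf-f_0)^2\lesssim R(\hf,f_0)+\phi_n+\frac{\log n}n\sum_{j=0}^J4^{-j}D_j.
\]
The last term is $\lesssim(n^{-1}+\phi_n^2)\log^5n\lesssim\phi_n$. The second inequality of Lemma~\ref{lem:in} now gives $\Delta_n\lesssim R(\hf,f_0)+e_n$.\qed

\subsection{Proof of Theorem~\ref{th:lower} and Remark~\ref{rem:need}}\label{app:lower}

Independent uniform inputs are admissible for every $\bar\alpha$. For them, \cite[Theorem~3]{SH} gives the lower bound $\phi_n$ under the stated conditions.

For the other term we use rare states with long sojourns. Let $m,k\ge1$ be integers with $mk\le n$, and put $z_l=(l/m,0,\dots,0)$ for $0\le l\le m$. Let $\zeta_t$ be i.i.d.\ on $\{0,\dots,m\}$, with $\PP(\zeta_t=l)=1/(4n)$ for each $l\ge1$. Define
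\[
\X_t=z_{\max(\zeta_{t-k+1},\dots,\zeta_t)}.
\]
Then $\alpha(i)=0$ for $i\ge k$. Setting $\zeta_t=0$ for all $t\le0$ makes $(\X_t)_{t\ge1}$ independent of the original past, and changes it with probability at most $mk/(4n)$. Hence $\alpha(i)\le mk/(4n)$ for all $i$. Also, for $l\ge1$,
\begin{equation}\label{eq:miss}
P(z_l)\ge\frac k{4n}\Big(1-\frac m{4n}\Big)^{k-1}\ge\frac k{8n},\qquad\PP\big(z_l\notin\{\X_1,\dots,\X_n\}\big)\ge1-\frac{n+k}{4n}\ge\frac12.
\end{equation}

For Theorem~\ref{th:lower}, take $m=1$ and the least $k\ge1$ with $\bar\alpha(k)\le k/n$. Then $k\le n$ and $\psi_n(\bar\alpha)\le2k/n$. For $1\le i<k$ we have $\bar\alpha(i)>(k-1)/n\ge k/(2n)\ge\alpha(i)$, so the process is admissible. The zero function and the first coordinate function belong to $\cG$ when $K\ge2$. They agree at $z_0$ and differ by one at $z_1$, so they produce the same data whenever $z_1$ is not observed. By \eqref{eq:miss}, the risks of any estimator at these two functions sum to at least $k/(32n)\ge\psi_n(\bar\alpha)/64$. This proves the theorem.

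For Remark~\ref{rem:need}, take $f_0=0$, $m=\lfloor n\phi_n\rfloor$ and $k=\lfloor(n/m)^{1/(a+1)}\rfloor$. Then $\alpha(i)\le i^{-a}$ for all $i$. Let $\hf$ be the piecewise linear function of the first coordinate $x_1$ that equals one at the unobserved $z_l$ with $l\ge1$, and zero at the other $z_l$. It takes values in $[0,1]$ and has the form $\sum_{l<m}c_l(x_1-l/m)_+$ with $|c_l|\le2m$. One layer of $m$ units, followed by $O(\log n)$ doubling layers of width two, realizes it with parameters in $[-1,1]$. So $\hf\in\cF_J$ for $C_0$ large. Since $P_n\hf^{\,2}=0$, Lemma~\ref{lem:in} gives $\Delta_n\lesssim\phi_n\log^3n$. By \eqref{eq:miss}, $R(\hf,0)\ge mk/(16n)\gtrsim\phi_n^{a/(a+1)}$.\qed

\subsection{Proof of Theorem~\ref{th:weak}}

We smooth the inputs by adding noise. This is done only in the proof, and the estimator is unchanged. Let $h=2^{-J/\gamma}$, and let $\mathbf U_t$ be i.i.d.\ uniform on $[0,1]^d$ and independent of the data. Let $\widetilde\X_t$ be $\X_t+h\mathbf U_t$ with each coordinate truncated at one. This sequence is stationary, and we mark its laws and coefficients with a tilde. By (R2) and Lemma~\ref{lem:classes}, $|g(\widetilde\X_t)-g(\X_t)|\lesssim2^{-J}$ for all $g\in\cH-f_0$. Hence
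\begin{equation}\label{eq:dither}
Pg^2\le2\widetilde Pg^2+C\phi_n,\qquad\widetilde P_ng^2\le2P_ng^2+C\phi_n.
\end{equation}

The uniform laws on two cubes of side $h$ with corners $x$ and $y$ are within total variation distance $|x-y|_1/h$. Given $\{\X_t\}$, the probability of an event determined by a block of the $\widetilde\X_t$ is therefore a $(1/h)$-Lipschitz function of the corresponding block of the $\X_t$. Events determined by disjoint blocks are conditionally independent. Assumption~\ref{as:weak} thus gives
\[
\widetilde\alpha_n(k)\le C_wk^{-a}(1+n/h)^2\lesssim k^{-a}n^2\phi_n^{-1/\gamma}.
\]
Let $k=\lceil n^\omega\rceil$, where
\[
\omega=\frac{2\kappa+6+2/\gamma}{a(2+\kappa)}<\frac{\kappa\wedge2}{2+\kappa}.
\]
Then $\widetilde\alpha_n(k)\lesssim\phi_n$. Since $1-\omega>(\kappa\vee2)/(2+\kappa)$, we can choose $\kappa'>\kappa\vee2$ with $\kappa'/(2+\kappa)\le1-\omega$. For this choice,
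\[
\sum_{j=0}^J4^{-j}\,\frac{2^{j\kappa'}k}n\lesssim\phi_n\,n^{\kappa'/(2+\kappa)}\,n^{\omega-1}\le\phi_n.
\]
Apply \eqref{eq:iso} to $\{\widetilde\X_t\}$ with all $k_j=k$. Together with \eqref{eq:dither}, it gives $R(\hf,f_0)\lesssim\E P_n(\hf-f_0)^2+\phi_n$. Lemma~\ref{lem:in} and (R3) complete the proof.\qed

\end{document}
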